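# Bypassing Independence: Efficient Linear Contextual Bandits with Adversarial Contexts and Adversarial Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear contextual bandits in which both the action sets and the loss vectors are arbitrary. Existing polynomial-time $\sqrt T$ guarantees assume either a fixed loss vector or i.i.d. action sets, and with neither assumption sublinear regret is impossible. We show that the only obstacle is correlation between the two sequences. We give a polynomial-time algorithm with regret $\mathrm{poly}(d,\log T)\,(\sqrt T+C)$ in every environment, where $C$ measures the empirical covariance between contexts and losses on windows of time. It needs no simulator and no knowledge of $C$. The bound contains both classical models, and it gives $\sqrt T$ regret in environments where both sequences drift. Its dependence on $T$ and $C$ is optimal up to logarithms. Under the learning parity with noise assumption, zero covariance on the whole horizon alone is not enough for efficient algorithms, although it is enough statistically.

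## 1 Introduction

In a linear contextual bandit, the learner repeatedly sees a set of feature vectors, picks one, and observes a loss that is linear in it. Liu, Wei and Zimmert (2023) classify such problems by whether the contexts and the losses are stochastic (S) or adversarial (A). In the A-S model the action sets are arbitrary and the loss vector is fixed. In the S-A model the action sets are i.i.d. and the loss vectors are arbitrary. They obtain $\sqrt T$ regret for S-A without a simulator, and remark that the two models are incomparable. The A-A model contains both, but it also contains online learning of thresholds, so its regret is linear.

We ask what the two tractable models have in common, and whether that property alone suffices. In both, the contexts say nothing about how the losses fluctuate. For any bounded function $g$ of the action set and any window $I$ of rounds, the vector
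$$\mathrm{Cov}_I(g)=\sum_{t\in I}g(\mathcal A_t)\,(y_t-\bar y_I)\tag{1}$$
is small, where $\bar y_I$ is the average loss vector on $I$. It is zero in A-S and of order $\sqrt T$ in S-A.

We prove that this suffices (Theorem 5). The guarantee holds for the realized sequences, with no stochastic assumption. For example, suppose the context distribution drifts adversarially within distance $\kappa$ of a fixed one, and the loss vector within distance $\varepsilon$ of a fixed one. The regret is then of order $\sqrt T+\kappa\varepsilon T$. For $\kappa=\varepsilon=T^{-1/4}$ this is $\sqrt T$, whereas treating either drift as misspecification costs $T^{3/4}$.

The main difficulty is that (1) controls only fixed policies, so every change of policy can cost another $C$. Treating this as a switching cost leads to $\sqrt{TC}$, which is $T^{3/4}$ even for i.i.d. contexts. We instead construct a near-optimal strategy that changes policy only $\mathrm{poly}(d,\log T)$ times.

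The generality has a price. Our polynomial in $d$ has high degree, so specialized algorithms remain better inside the two classical models.

| Setting | Algorithm | Regret, up to logarithms | Computation |
|---|---|---|---|
| A-S | Abbasi-Yadkori et al. (2011) | $d\sqrt T$ | polynomial |
| S-A | Liu et al. (2023) | $d^2\sqrt T$ | polynomial |
| S-A | van Erven et al. (2025) | $\min\{d^2\sqrt T,\sqrt{d^3T\log K}\}$ | polynomial |
| A-A, against a net of policies | Liu et al. (2023) | $d\sqrt T$ | $T^d$ |
| A-A | **Theorem 5** | $\mathrm{poly}(d)(\sqrt T+C)$ | polynomial |

*Table 1. $K$ bounds the number of actions in a round.*

### 1.1 Related work

**Adversarial contexts and fixed losses (A-S).** Our filters adapt action elimination (Auer, 2002) and rarely updated confidence sets (Abbasi-Yadkori et al., 2011). Jin (2026) determines the minimax rate for adaptive finite action sets.

**I.i.d. contexts and adversarial losses (S-A).** The linear model is due to Neu and Olkhovskaya (2020). We borrow the reduction to an averaged action set from Hanna et al. (2023) and van Erven et al. (2025). Buzaglo and Hazan (2026) and Banihashem and Hajiaghayi (2026) treat general policy classes through an empirical risk minimization oracle, which is intractable for linear policies.

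**Adversarial contexts and adversarial losses (A-A).** Hardness results include Kanade and Steinke (2014) and Neu and Olkhovskaya (2020). For sleeping bandits, efficient algorithms exist for approximate regret (Emamjomeh-Zadeh et al., 2021) and internal regret (Gaillard et al., 2023). Corral (Agarwal et al., 2017) can combine an A-S algorithm with an S-A algorithm, but it helps only when one of them already has a guarantee. We know of no earlier efficient algorithm whose regret is controlled by (1).

**Bonuses, negative regret and cutting planes.** Our master combines linear EXP4 (Liu et al., 2023), the bonus of Bartlett et al. (2008) and Zimmert and Lattimore (2022), and fixed share (Herbster and Warmuth, 1998). The idea that movement of the optimum yields negative regret appears in Hazan and Li (2016) and Bubeck et al. (2017). Our tracker uses the simplex cuts of Yamnitsky and Levin (1982) and a rescaling in the spirit of Karmarkar (1984). Liu, Wei and Zhou (2026) also refine an outer approximation by cuts, for linear MDPs.

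### 1.2 Computational Complexity

Action sets are given as lists. We count real arithmetic operations, including exponentials and matrix square roots. Each round takes $\mathrm{poly}(d,K,T)$ operations, and the regret does not depend on $K$.

## 2 Preliminaries

Let $\mathbb B$ be the Euclidean unit ball of $\mathbb R^d$. For $t=1,\dots,T$:

1. The environment chooses a finite set $\mathcal A_t\subset\mathbb B$ and a vector $y_t\in\mathbb B$. They may depend on each other and on the past.
2. The learner sees $\mathcal A_t$ and draws $a_t\in\mathcal A_t$.
3. The learner observes $\ell_t\in[-1,1]$ with conditional mean $\langle a_t,y_t\rangle$.

A policy $\pi$ maps each action set into its convex hull. The regret is
$$\mathrm{Reg}=\sup_\pi\mathbb E\sum_t\langle a_t-\pi(\mathcal A_t),y_t\rangle,$$
with the supremum over all measurable policies. We write $\pi_\theta(\mathcal A)=\arg\min_{a\in\mathcal A}\langle a,\theta\rangle$ and break all ties lexicographically.

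A *window* is an interval of rounds, and $Y_I=\sum_{t\in I}y_t$. A *test* is a map from action sets to $[-1,1]$. Definition 4 fixes a finite class $\mathcal G$ of tests with $\log|\mathcal G|=O(d^2\log T)$.

**Definition 1.** The *coupling* of a window $I$ is $C(I)=\max\|\mathrm{Cov}_{I'}(g)\|$, taken over $g\in\mathcal G$ and windows $I'\subset I$.

**Notations.** The algorithm has parameters $H\le T$ and $\delta\in(0,1/2]$. Put
$$\Lambda=\lceil c_0d\log(T/\delta)\rceil,\qquad r=\Lambda\sqrt H,$$
where $c_0$ is a large absolute constant. We assume $\Lambda\le H$, since our bound is otherwise trivial. Let $\mathbb G=T^{-5}\mathbb Z\cap[-\Lambda,\Lambda]$. To *round* is to clip each entry and round it toward zero onto $\mathbb G$.

## 3 Learning with Few Policies

### 3.1 Contexts and losses cannot both fluctuate

**Lemma 2.** Number the rounds of a window $1,\dots,N$, and let $\hat C$ be its coupling. Let $g\in\mathcal G$, write $g_t=g(\mathcal A_t)$, and let $\bar g,\bar y$ be the averages on the window. Put
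$$\Gamma_t=\sum_{s\le t}(g_s-\bar g),\qquad Z_t=\sum_{s\le t}(y_s-\bar y),\qquad \Phi_t=\sum_{s\le t}(g_s-\bar g)(y_s-\bar y).$$
Then $\max_t\|\Phi_t\|\le4\hat C$ and $\max_t|\Gamma_t|\cdot\max_t\|Z_t\|\le36\hat CN$.

So if the losses fluctuate at scale $\varepsilon=\max_t\|Z_t\|/N$, context counts are stationary up to an error $O(\hat C/\varepsilon)$. This suggests splitting the contexts into two kinds.

- On *familiar* contexts, the actions that could be optimal differ in loss by about $\varepsilon$. Miscounting these contexts costs about $\hat C$, so we can replace them by an average over a past reference block.
- The other contexts are *novel*. We arrange that they barely occur in the reference block. Small coupling then forces their losses to behave as if the loss vector were fixed.

The first kind is thus an S-A problem and the second an A-S problem. We run one *manager* for each guess of the unknown scales. Managers supply experts to a single master.

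### 3.2 The master and the loss estimator

There are $N_E=T^{O(1)}$ expert slots. In round $t$, expert $e$ recommends a distribution $q_{t,e}$ on $\mathcal A_t$ with mean $\mu_{t,e}$. Idle slots play $\pi_0$.

> **Algorithm 1 (Master).** Let $\eta=1/\sqrt{dH}$ and $\gamma=8d\eta$. Let $P_1$ be uniform on the experts. In round $t$:
>
> 1. Compute a distribution $\nu_t$ on $\mathcal A_t$ with $a^\top(\mathbb E_{b\sim\nu_t}bb^\top)^+a\le2d$ for all $a\in\mathcal A_t$.
> 2. Draw $a_t\sim p_t=(1-\gamma)\sum_eP_{t,e}q_{t,e}+\gamma\nu_t$.
> 3. Put $\Sigma_t=\mathbb E_{p_t}aa^\top$, $\hat y_t=\Sigma_t^+a_t\ell_t$, $\kappa_t(x)=x^\top\Sigma_t^+x$ and $k_{t,e}=\mathbb E_{q_{t,e}}\kappa_t(a)$.
> 4. Put $c_{t,e}=\langle\mu_{t,e},\hat y_t\rangle-2\eta k_{t,e}$. With $P'_e\propto P_{t,e}\exp(-\eta c_{t,e})$, set $P_{t+1,e}=(1-\frac1T)P'_e+\frac1{TN_E}$.

Step 1 is an approximate optimal design, computable in polynomial time (Lattimore and Szepesvári, 2020, Chapter 21). The learner's *lead* over a strategy $e$, and its estimate, are
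$$\Delta_I(e)=\sum_{t\in I}(\langle\mu_{t,e},y_t\rangle-\ell_t),\qquad \hat\Delta_I(e)=\sum_{t\in I}(\langle\mu_{t,e},\hat y_t\rangle-\ell_t).$$
A *signal* is a sequence $x_t\in\mathrm{conv}(\mathcal A_t\cup-\mathcal A_t)$ in which each $x_t$ is determined before $a_t$ is drawn. We use $T^{O(1)}$ signals: the means of the experts and the vectors $\psi_i(\mathcal A_t)/2$ of Section 3.3.

**Lemma 3.** With probability at least $1-\delta$, the following hold for all these signals, all experts $e$ and all windows with $|I|\le H$.

1. $\Delta_I(e)\ge-r$, and $|\sum_{t\in I}(\ell_t-\langle a_t,y_t\rangle)|\le r$.
2. If $\kappa_t(x_t)\le k_{t,e}$ on $I$, then $|\sum_{t\in I}\langle x_t,\hat y_t-y_t\rangle|\le\sqrt{r(\Delta_I(e)+2r)}$.

### 3.3 The construction of filters

A *filter* is a pair $F=(\theta_F,M_F)\in\mathbb G^d\times\mathbb G^{d\times d}$. On an action set $\mathcal A$ it defines
$$b_F=\pi_{\theta_F}(\mathcal A),\qquad \mathcal A^F=\{a\in\mathcal A:\langle a-b_F,\theta_F\rangle\le\Lambda\|M_F(a-b_F)\|\}.$$
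The *width* $\omega_F(\mathcal A)$ is the maximum of $\|M_F(a-b_F)\|$ over $\mathcal A^F$, and $a_F$ is the maximizer. The *probe* of $F$ plays $a_F$ or $b_F$ with equal probability. Let $\pi_{F,\phi}(\mathcal A)=\pi_\phi(\mathcal A^F)$.

Filters are built from an initially empty list of measurements $(v_j,m_j)$. With $V=I_d+\sum_jv_jv_j^\top$, the filter is the rounding of $(V^{-1}\sum_jm_jv_j,\;V^{-1/2})$.

To *measure* $F$ on a class $\mathcal X$ of contexts over a window $I$, define
$$S=\sum_{t\in I:\,\mathcal A_t\in\mathcal X}\omega_F(\mathcal A_t),\qquad \psi_i(\mathcal A)=\mathbb 1\{\mathcal A\in\mathcal X\}\,\mathrm{sign}\big((M_F(a_F-b_F))_i\big)\,(a_F-b_F).$$
We call $S$ the *total width*. Choose $i\in[d]$ maximizing $\|M_F\sum_{t\in I}\psi_i(\mathcal A_t)\|$, append
$$v=\frac{2d}S\sum_{t\in I}\psi_i(\mathcal A_t),\qquad m=\frac{2d}S\sum_{t\in I}\langle\psi_i(\mathcal A_t),\hat y_t\rangle,\tag{2}$$
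and rebuild $F$. The measurement is *correct* for $\theta$ if $|m-\langle v,\theta\rangle|\le1$.

A manager is indexed by a starting round $s$, an integer $1\le k\le\log_2T$, and powers of two $B\in[1,T^{19}]$ and $\varepsilon\in[1/T,4]$. Counting rounds from $s$, define the periods $J_0=[1,\Lambda]$ and $J_k=(2^{k-1}\Lambda,2^k\Lambda]$.

> **Algorithm 2 (Manager $(s,k,B,\varepsilon)$).**
>
> *During $J_{k-1}$.* Split the period into $\Lambda$ equal blocks and start an empty filter $F$. In each block:
>
> 1. Let $\mathcal X=\{\mathcal A:\omega_F(\mathcal A)>\Lambda^3\varepsilon\}$.
> 2. For every $\varepsilon'$, supply a *scout*. It plays the probe of $F$ on $\mathcal X$, and elsewhere copies the anchor (step 6) of manager $(s,k-1,B,\varepsilon')$.
> 3. If the block has total width $S\ge B$, measure $F$ on $\mathcal X$ over it. Otherwise freeze $F$ and $\mathcal X$, call this block $R$, and wait for $J_k$.
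>
> *During $J_k$.* Contexts in $\mathcal X$ are novel, and the others are familiar.
>
> 4. Start a second empty filter $F'$. Whenever its total width on $\mathcal X$ since its last update reaches $B$, measure it on $\mathcal X$ over those rounds.
> 5. For $\phi\in\mathbb G^d$, let strategy $e_\phi$ play $\pi_{F,\phi}$ on familiar contexts and the probe of the current $F'$ on novel ones.
> 6. Start a tracker (Algorithm 3) in every round. The manager's *anchor* is that of its first tracker. The anchor for period $0$ is $\pi_0$.

**Definition 4.** A *selector* is one of the maps $\pi_\theta$, $\pi_{F,\phi}$, $a_F$, with all parameters on the grid. A *mask* is a product of at most two indicators $\mathbb 1\{\omega_F>\Lambda^3\varepsilon\}$ or their complements, and at most one factor $\mathrm{sign}((M_F(a_F-b_F))_i)$. Each factor has its own parameters. The class $\mathcal G$ consists of all products of a mask with either

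- a coordinate of a selector, or
- a function $\langle\pi_{F,\phi}-\pi_\theta,\theta\rangle/(3\Lambda^4\varepsilon)$, clipped to $[-1,1]$.

### 3.4 The tracker

Let $\chi$ be the indicator of familiar contexts, and put
$$\Omega=\frac1{|R|}\sum_{t\in R}\chi(\mathcal A_t)\,\mathrm{conv}(\mathcal A_t^F),\qquad u(\phi)=\frac1{|R|}\sum_{t\in R}\chi(\mathcal A_t)\,\pi_{F,\phi}(\mathcal A_t),\qquad\Omega^+=\Omega+\tfrac1T\mathbb B.$$
The point $u(\phi)$ minimizes $\langle\cdot,\phi\rangle$ on $\Omega$. We will show that $\Delta_I(e_\phi)$ is nearly an affine function of $u(\phi)$.

The tracker keeps $n=d+1$ linearly independent affine functions $w_1,\dots,w_n$ that are nonnegative on $\Omega^+$. Their sum is at most the learner's lead plus a small budget, which certifies low regret. Every step increases their determinant, so there are few steps.

Extend each affine $f$ to a linear function on $\mathbb R^n$ by $f(su,s)=sf(u)$. The *coefficients* of $f$ are the numbers $c_j$ with $f=\sum_jc_jw_j$. Put
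$$\alpha=\frac1{4n},\qquad\sigma=\frac{\alpha^2}{64n},\qquad\tau=\Lambda^{-5},\qquad\rho=\Lambda^6B.$$

> **Algorithm 3 (Tracker).** Start with $w_i(u)=\rho(2+u_i)$ for $i\le d$, and $w_n=\rho$.
>
> In each step, define $z^{i,\pm}=(x^{i,\pm},s^{i,\pm})\in\mathbb R^n$ for $i\in[n]$ by $w_j(z^{i,\pm})=1\pm\alpha\mathbb 1\{j=i\}$. Let $\bar s=(s^{i,+}+s^{i,-})/2$, which does not depend on $i$. Apply Lemma 11 to each $z^{i,\pm}$, and take the first applicable case.
>
> - **Cut.** Some call returns a function $f$. Scale it so that $\|c\|_\infty=1$, and let $\lambda=\alpha/(2n)$. Multiply each $w_j$ by $1-\lambda c_j$. Then add $\lambda f$ to $w_{j^*}$, where $j^*\in\arg\max_jc_j$.
> - **Pay.** We have $\bar s>1/\rho$. Let $c$ be the coefficients of the constant function $1$. Multiply each $w_j$ by $1+\sigma c_j/\bar s$.
> - **Play.** Each call returned a distribution over $\phi$. Supply the corresponding mixtures $e^{i,\pm}$ of the strategies $e_\phi$ as experts. Also supply an *anchor*, which copies whichever of $e^{1,\pm}$ has the larger $s^{1,\pm}$. Continue until, on the window $I$ of this step, some $h^{i,\pm}=s^{i,\pm}\hat\Delta_I(e^{i,\pm})$ is at least $2\sigma$. Multiply each $w_i$ by $1+c_i'$, where $c'_i=(h^{i,+}-h^{i,-})/(2\alpha)-\tau/\alpha$.
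>
> Halt after $\Lambda^4$ steps, or if a multiplier leaves $[1/2,3/2]$.

### 3.5 Overall regret analysis

**Theorem 5.** In every environment, with probability at least $1-\delta$, every window $I$ with $|I|\le H$ satisfies
$$\sum_{t\in I}\langle a_t,y_t\rangle\le\sum_{t\in I}\min_{a\in\mathcal A_t}\langle a,\bar y_I\rangle+\Lambda^{26}\sqrt H+\Lambda^{16}C(I).$$

*Proof sketch.* In each period we compare with the greedy policy for the average loss up to the end of that period. Let $D$ be the learner's largest lead over these policies on any window inside a period. A large lead makes the estimates in Lemma 3 noisy, so we analyze the managers with $B\approx C(I)+r+\sqrt{rD}$. Their measurements are correct, and their trackers certify regret about $B$ on every window. Applying this before and after the window with lead $D$ gives total regret about $B-D$, which is about $C(I)+r$. Appendix D gives the proof. ∎

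### 3.6 Consequences

Call an environment *$C$-decoupled* if $\Pr(\|\mathrm{Cov}_I(g)\|>Cx)\le2e^{-x}$ for every learner, every fixed measurable test $g$, every window $I$ and every $x\ge0$.

**Corollary 6.** With $H=T$ and $\delta=1/T$, every $C$-decoupled environment has $\mathrm{Reg}\le\mathrm{poly}(d,\log T)(\sqrt T+C)$. One may take:

1. $C=0$, if the loss vector or the action set is fixed.
2. $C=O(\sqrt T+\kappa\varepsilon T)$, if the following hold given the past: $\mathcal A_t$ and $y_t$ are independent, the law of $\mathcal A_t$ is within total variation $\kappa$ of a fixed law, and the mean of $y_t$ is within $\varepsilon$ of a fixed vector in $\mathbb B$. The S-A model is the case $\kappa=0$.
3. $C=O(\sqrt T)$, if both sequences are fixed in advance and one is presented in uniformly random order.
4. $C=O(\sqrt{t_{\rm mix}T})$, if one sequence is fixed in advance and the other is a Markov chain with mixing time $t_{\rm mix}\le T$.

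If the horizon consists of $m$ fixed but unknown segments, each A-S or S-A, then $H=\lceil T/m\rceil$ gives regret $\mathrm{poly}(d,\log T)\sqrt{mT}$ against the best policy of each segment.

## 4 Lower Bounds

Regret $\Omega(\sqrt T)$ is unavoidable already for a fixed loss vector, where $C=0$. The term $C$ is unavoidable too.

**Theorem 7.** Let $d\ge2$ and $1\le m\le T$. For every learner there is an oblivious environment in which all $\|\mathrm{Cov}_I(g)\|\le2m$ and the regret against some $\pi_\theta$ is at least $m$.

Suppose only that the covariance on the whole horizon vanishes. Then $\pi_{\bar y}$ is an optimal policy, and the inefficient linear EXP4 of Liu et al. (2023) has regret $\tilde O(d\sqrt T)$. Efficient algorithms need more.

The *learning parity with noise* (LPN) assumption concerns samples $(x,z)$. Here $x$ is uniform on $\{\pm1\}^d$, the secret $Q\subset[d]$ is uniform, and $z=\prod_{i\in Q}x_i$ is flipped with probability $1/4$. It states that no polynomial-time algorithm distinguishes polynomially many such samples from uniformly labeled ones with advantage $1/\mathrm{poly}(d)$.

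**Theorem 8.** Assume LPN, and let $c_1,c_2>0$. No polynomial-time learner has $\mathrm{Reg}\le d^{c_1}T^{1-c_2}$ on all oblivious two-action environments in which $\mathrm{Cov}_{[T]}(g)=0$ for every test $g$.

## 5 Conclusions

Fixed losses and i.i.d. contexts are two ways of satisfying one condition, and that condition is enough for efficient $\sqrt T$ regret. The right dependence on $d$ remains open. So does the case where only prefixes have small covariance, which lies between Theorems 5 and 8.

# Appendices

## A Summary of Notation

We have $r=\Lambda\sqrt H$, $n=d+1$, $\alpha=1/(4n)$, $\sigma=1/(1024n^3)$, $\tau=\Lambda^{-5}$ and $\rho=\Lambda^6B$. Because $\Lambda\le T$, all $O(\cdot)$ constants are independent of $c_0$. We take $c_0$ so large that $\Lambda\ge2000n$ and $\Lambda$ exceeds every $O(d\log(T/\delta))$ quantity below. When no clipping occurs, rounding moves a vector or matrix by at most $T^{-4}$ in norm.

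## B Auxiliary Lemmas

**Proof of Lemma 2.** For $0\le s<t\le N$,
$$\mathrm{Cov}_{(s,t]}(g)=\Phi_t-\Phi_s-\frac{(\Gamma_t-\Gamma_s)(Z_t-Z_s)}{t-s}.\tag{3}$$
Since $\Gamma_N=0$ and $Z_N=0$, for $0<t<N$ we get
$$\mathrm{Cov}_{(0,N]}(g)-\mathrm{Cov}_{(0,t]}(g)-\mathrm{Cov}_{(t,N]}(g)=\Gamma_tZ_t\Big(\frac1t+\frac1{N-t}\Big).$$
Hence $\|\Gamma_tZ_t\|/t\le3\hat C$, and (3) with $s=0$ gives $\|\Phi_t\|\le4\hat C$. Using (3) again,
$$|\Gamma_t-\Gamma_s|\,\|Z_t-Z_s\|\le9\hat CN\quad\text{for all }s,t.$$
Let $t$ maximize $|\Gamma_t|$ and $s$ maximize $\|Z_s\|$. If $\|Z_t\|\ge\|Z_s\|/2$, apply this inequality to the pair $(0,t)$. If $|\Gamma_s|\ge|\Gamma_t|/2$, apply it to $(0,s)$. Otherwise apply it to $(s,t)$. Each case gives $|\Gamma_t|\|Z_s\|\le36\hat CN$. ∎

**Lemma 9.** In the setting of Lemma 2, let $C\ge\hat C+1$ and let $\theta$ be the rounding of $\bar y$. Let $\varepsilon$ be the least power of two that is at least $\max\{\max_t\|Z_t\|/N,1/T\}$. Let $I,R\subset[N]$ be windows with $|R|\ge N/(4\Lambda)$, and let a subscript $R$ denote the average over $R$. Let $g\in\mathcal G$, and let $\psi$ be a mask times a convex combination of selectors. Then
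$$\varepsilon\Big|\sum_{t\in I}g_t-|I|\bar g_R\Big|\le\Lambda^2C,\tag{4}$$
$$\Big|\sum_{t\in I}\langle\psi(\mathcal A_t),y_t-\theta\rangle-\langle\bar\psi_R,Y_I-|I|\theta\rangle\Big|\le\Lambda^2C.\tag{5}$$
Suppose also that $\psi$ vanishes outside $\mathcal X=\{\omega_F>\Lambda^3\varepsilon\}$, and that the total width of $F$ on $\mathcal X$ over $R$ is at most $S$, where $S\ge\Lambda^4C$. Then
$$\Big|\sum_{t\in I}\langle\psi(\mathcal A_t),y_t-\theta\rangle\Big|\le13S/\Lambda^2.\tag{6}$$

*Proof.* Lemma 2 and $|\Gamma_t-\Gamma_s|\le2T$ give $\varepsilon|\Gamma_t-\Gamma_s|\le144C$. Applied to $R$, this gives $\varepsilon N|\bar g_R-\bar g|\le576\Lambda C$. These two bounds imply (4).

For $I=(s,t]$ we have $\sum_{j\in I}g_j(y_j-\bar y)=\Phi_t-\Phi_s+\bar g(Z_t-Z_s)$, and $\|Z_t-Z_s\|\le2\varepsilon N$. Replacing $\bar g$ by $\bar g_R$ and $\bar y$ by $\theta$ gives
$$\Big\|\sum_{j\in I}g_j(y_j-\theta)-\bar g_R(Y_I-|I|\theta)\Big\|\le8\hat C+1152\Lambda C+2\le1200\Lambda C.$$
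Applying this to the $d$ coordinates of a masked selector, and then taking convex combinations, proves (5).

At most $S/(\Lambda^3\varepsilon)$ contexts of $R$ lie in $\mathcal X$, so $\|\bar\psi_R\|\le4S/(\Lambda^2\varepsilon N)$. Also $\|Y_I-|I|\theta\|\le3\varepsilon N$. So (5) implies (6). ∎

**Lemma 10.** A filter receives fewer than $\Lambda$ measurements, and its widths are at most $4$. If all its measurements are correct for $\theta\in\mathbb B$, then for every $\mathcal A$,
$$\pi_\theta(\mathcal A)\in\mathcal A^F,\qquad\langle a-\pi_\theta(\mathcal A),\theta\rangle\le3\Lambda\,\omega_F(\mathcal A)\quad\text{for all }a\in\mathcal A^F.\tag{7}$$
In particular, Algorithm 2 always finds a block $R$.

*Proof.* In (2), $\|v\|\le4dT$. So $I_d\preceq V\preceq T^5I_d$ through the first $\Lambda$ measurements, and rounding preserves
$$\tfrac12\|x\|_{V^{-1}}\le\|M_Fx\|\le2\|x\|_{V^{-1}}.$$
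This bounds the widths. On $\mathcal X$ we have $\sum_i(M_F\psi_i)_i=\|M_F(a_F-b_F)\|_1\ge\omega_F$. Thus $\|M_Fv\|\ge2$, so $\|v\|_{V^{-1}}\ge1$ and each measurement doubles $\det V$. There are therefore at most $5d\log_2T<\Lambda$ of them.

If the measurements are correct, then $\|V^{-1}\sum_jm_jv_j-\theta\|_V\le\sqrt\Lambda+1$. No clipping occurs, and rounding adds at most $1$. Hence $|\langle x,\theta_F-\theta\rangle|\le\Lambda\|M_Fx\|$ for all $x$.

Taking $x=\pi_\theta(\mathcal A)-b_F$ shows $\pi_\theta(\mathcal A)\in\mathcal A^F$ and $\langle b_F-\pi_\theta(\mathcal A),\theta\rangle\le\Lambda\omega_F$. Taking $x=a-b_F$ shows $\langle a-b_F,\theta\rangle\le2\Lambda\omega_F$. ∎

The next lemma is a Frank–Wolfe argument, as in van Erven et al. (2025).

**Lemma 11.** Given $z=(x,s)$, one can find in polynomial time either

- a nonzero affine $f$ with $f\ge0$ on $\Omega^+$ and $f(z)\le0$, or
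- when $s>0$, a distribution over $\phi\in\mathbb G^d$ with $\|\mathbb Eu(\phi)-x/s\|\le4/T$.

*Proof.* If $s\le0$, return $f=1$. Otherwise let $u=x/s$. If $\|u\|>2$, return $f(u')=\|u\|^2-\langle u',u\rangle$.

In the remaining case start from $p=u(0)$. While $\|p-u\|>4/T$, let $\phi$ be the rounding of $\xi=(p-u)/\|p-u\|$. If $\langle\phi,u(\phi)-u\rangle\ge1/T$, return $f(u')=\langle\phi,u'-u\rangle$. Otherwise $\langle\xi,u(\phi)-u\rangle\le2/T$, so $\langle p-u,u(\phi)-p\rangle\le-8/T^2$. Replacing $p$ by $(1-T^{-2})p+T^{-2}u(\phi)$ then lowers $\|p-u\|^2$ by at least $12/T^4$. The loop ends after $O(T^4)$ iterations. ∎

## C Concentration Inequalities

**Proof of Lemma 3.** Condition on the past and on $(\mathcal A_t,y_t)$. For $x\in\mathrm{conv}(\mathcal A_t\cup-\mathcal A_t)$,
$$\kappa_t(x)\le\tfrac1{4\eta},\qquad|\langle x,\hat y_t\rangle|\le\tfrac1{4\eta},\qquad\mathbb E\langle x,\hat y_t\rangle=\langle x,y_t\rangle,\qquad\mathbb E\langle x,\hat y_t\rangle^2\le\kappa_t(x).$$
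So $\mathbb E\exp(\lambda\langle x,\hat y_t-y_t\rangle)\le\exp(\lambda^2\kappa_t(x))$ for $|\lambda|\le\eta$.

Take a union bound over windows, over signals, and over $\lambda=\eta2^{-j}$ with $0\le j\le\lceil\log_2T\rceil+1$. Include $\bar\mu_t=\sum_eP_{t,e}\mu_{t,e}$ among the signals. With $K_I=\sum_{t\in I}\kappa_t(x_t)$ and a suitable $\iota=O(\log(T/\delta))$, this gives
$$\Big|\sum_{t\in I}\langle x_t,\hat y_t-y_t\rangle\Big|\le\min_\lambda\Big(\lambda K_I+\frac\iota\lambda\Big)\le3\sqrt{\iota K_I}+\frac{2\iota}\eta.\tag{8}$$
Two more bounds hold for all $|I|\le H$, with total failure probability at most $\delta$. First, $\sum_{t\in I}\kappa_t(a_t)\le2dH+\iota/\eta$, because $\mathbb E\exp(\eta\kappa_t(a_t))\le\exp(2\eta d)$. Second, by Azuma's inequality, the sums over $I$ of $\ell_t$, $\langle a_t,y_t\rangle$ and $\mathbb E_{p_t}\langle a,y_t\rangle$ differ by $O(\sqrt{\iota H})$.

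Since $|\eta c_{t,e}|\le1/2$,
$$\ln P_{t+1,e}\ge\ln P_{t,e}+\eta(\langle P_t,c_t\rangle-c_{t,e})-\eta^2\langle P_t,c_t^2\rangle-2/T.$$
All weights lie in $[1/(TN_E),1]$, so
$$\sum_{t\in I}(\langle P_t,c_t\rangle-c_{t,e})\le\frac{\ln(TN_E)+2}\eta+\eta\sum_{t\in I}\langle P_t,c_t^2\rangle.$$
We have $\langle P_t,k_t\rangle\le2d$ and $\langle P_t,c_t^2\rangle\le4\kappa_t(a_t)+4\eta d$. Since $\eta dH=1/\eta$, the right side is $O(\iota/\eta)$.

Now use (8) with $\lambda=\eta$, together with $\gamma H=8/\eta$:
$$\sum_{t\in I}\langle P_t,c_t\rangle\ge\sum_{t\in I}\ell_t-O(\iota/\eta),\qquad\sum_{t\in I}c_{t,e}\le\sum_{t\in I}\big(\langle\mu_{t,e},y_t\rangle-\eta k_{t,e}\big)+\iota/\eta.$$
Therefore $\eta\sum_{t\in I}k_{t,e}\le\Delta_I(e)+O(\iota/\eta)\le\Delta_I(e)+r$, which proves part 1. For part 2, substitute $K_I\le(\Delta_I(e)+r)/\eta$ into (8) and use $r\ge36\iota/\eta$. ∎

## D Regret Analysis

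We work on the event of Lemma 3. The rest of the argument is deterministic, so we may choose in hindsight which managers to analyze.

### D.1 Analysis of the tracker

**Lemma 12.** Let $B\ge\Lambda^{16}r$. Let $J$ be a window of length at most $H$ that begins when a tracker starts and lies in its period. Suppose a strategy $e^\circ$ and a point $u^\circ\in\Omega$ satisfy
$$|\Delta_I(e_\phi)-\Delta_I(e^\circ)-\langle u(\phi)-u^\circ,Y_I\rangle|\le B\quad\text{for all }\phi\text{ and all windows }I\subset J.\tag{9}$$
Let $D^\circ\ge0$ be an upper bound on $\Delta_I(e^\circ)$ over prefixes $I$ of $J$. Then:

1. The tracker does not halt during $J$, and takes fewer than $\Lambda^4$ steps.
2. $\Delta_I(e^\circ)\ge-2\Lambda^7B$ for every prefix $I$ of $J$.
3. $\Delta_I(\text{anchor})\le\Lambda^5(2\Lambda^7B+D^\circ)$ for every window $I\subset J$.

*Proof.* Let $f_I(u)=\Delta_I(e^\circ)+\langle u-u^\circ,Y_I\rangle$, which is additive in $I$. Let $W=\sum_jw_j$, and let $\Psi=\ln|\det(w_1,\dots,w_n)|$, which is initially nonnegative.

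We show that every step raises $\Psi$ by at least $\sigma/4$. We also show that after $m$ steps, covering the rounds $I$,
$$w_j\ge0\ \text{ for all }j,\qquad W\le4n\rho+m\sigma\rho+f_I\qquad\text{on }\Omega^+.\tag{10}$$
This holds for $m=0$. We use $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$.

*Cut.* The step preserves $W$ and nonnegativity. From $f(z^{i,\pm})\le0$ we get $\sum_jc_j\le\alpha$. We claim that $\sum_{j\ne j^*}c_j\le-\alpha$. This is clear if $c_{j^*}\ge2\alpha$. Otherwise some $j\ne j^*$ has $c_j=-1$, and the sum is at most $-1+2\alpha n=-1/2$. The determinant is multiplied by $\prod_{j\ne j^*}(1-\lambda c_j)$. So $\Psi$ grows by at least $\lambda\alpha-n\lambda^2=16\sigma$.

If there is no cut, every $s^{i,\pm}$ is positive. The coefficients of the constant $1$ satisfy $\sum_jc_j=\bar s$ and $s^{i,\pm}=\bar s\pm\alpha c_i$. Hence
$$|c_i|\le\bar s/\alpha,\qquad s^{i,\pm}\le2\bar s,\qquad1/\bar s\le W(u^\circ)/\alpha.\tag{11}$$

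*Pay.* The step adds the constant $\sigma/\bar s\le\sigma\rho$ to $W$. By (11), the multipliers are within $\sigma/\alpha$ of $1$. So $\Psi$ grows by at least $\sigma-n\sigma^2/\alpha^2\ge\sigma/2$.

*Play.* Let $I$ be any prefix of the step's window. Fix $(i,\pm)$ and drop it from the notation. We have $s\le2/\rho$, and $\hat\Delta$ changes by at most $r$ per round, so $h\le3\sigma$. Lemma 3 gives
$$|\hat\Delta_I(e)-\Delta_I(e)|\le\sqrt{r(\Delta_I(e)+2r)}\le(\Delta_I(e)+3r)/2.$$
Thus $\Delta_I(e)\le2\hat\Delta_I(e)+3r$, and
$$s(\Delta_I(e)+2r)\le6\sigma+10r/\rho\le1.\tag{12}$$
It follows that $|h-s\Delta_I(e)|\le\sqrt{2r/\rho}$. Since $\Delta_I(e)\ge-r$, this gives $h\ge-\tau$. By (9) and Lemma 11, $|\Delta_I(e)-f_I(x/s)|\le B+4$. Therefore $|h-f_I(z)|\le\tau$.

Let $c$ now be the coefficients of $f_I$, so that $f_I(z^{i,\pm})=\sum_jc_j\pm\alpha c_i$. The bounds above give
$$c_i-2\tau/\alpha\le c_i'\le c_i,\qquad|c_i'|\le2\sigma/\alpha,\qquad|c_i|\le1.\tag{13}$$
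So the update preserves (10). At the end of the step, one $h^{i,\pm}$ is at least $2\sigma$ and its partner is at least $-\tau$. Hence $\sum_jc_j\ge\sigma-2\tau$, and $\sum_jc'_j\ge\sigma-10n^2\tau\ge\sigma/2$. So $\Psi$ grows by at least $\sigma/2-4n\sigma^2/\alpha^2\ge\sigma/4$.

*Counting steps.* For $m\le\Lambda^4$, (10) bounds every $w_j$ between $0$ and $T^{O(1)}$ on a ball of radius $1/T$ centered in $\mathbb B$. Its slope and constant term are then $T^{O(1)}$, so $\Psi=O(n\log T)$. Hence $(m+1)\sigma\le\Lambda$ and $m+1<\Lambda^4$. All multipliers lie in $[1/2,3/2]$, so part 1 follows.

Between steps, (10) now gives $0\le W(u^\circ)\le2\Lambda\rho+\Delta_I(e^\circ)$. Inside a Play step, $|c_i|\le1$ shows that the lead over $e^\circ$ drops by at most $W(u^\circ)$. This proves part 2.

The anchor has $s\ge\bar s$. By (11) and (12), the lead over it on a prefix of a step is at most $4n(2\Lambda\rho+D^\circ)$. By Lemma 3, the lead on any window inside a step is at most $r$ more than this bound. Summing over steps proves part 3. ∎

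### D.2 Analysis of the managers

Fix a window $I_0$ of length at most $H$, and count rounds from its start $s$. Intersect the periods with $I_0$. Call the nonempty ones $J_0,\dots,J_{k^*}$, and let $N_k$ be the last round of $J_k$. Let $\theta_k,\varepsilon_k$ be given by Lemma 9 for the window $[1,N_k]$. Put $C=C(I_0)+1$ and
$$D=\max\Big\{0,\ \max_{k\ge1}\ \max_{I\subset J_k}\Delta_I(\pi_{\theta_k})\Big\}.$$
Let $B$ be the least power of two with
$$B\ge\max\{\Lambda^7C,\ \Lambda^{16}r,\ \Lambda^4\sqrt{rD}\},\tag{14}$$
and put $X=\Lambda^5D+\Lambda^{13}B$. Note that $B\le T^{19}$. We analyze the managers $(s,k,B,\varepsilon_k)$.

**Lemma 13.** For $1\le k\le k^*$:

1. The lead over the anchor is at most $X$ on every window in $J_k$.
2. $J_k$ splits into at most $2\Lambda^4$ windows. On each, the anchor is one fixed mixture of selectors on familiar contexts and another on novel contexts.
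3. $\Delta_I(\pi_{\theta_k})\ge-3\Lambda^7B$ for every window $I\subset J_k$.

*Proof.* Parts 1 and 2 hold trivially for $k=0$. We use induction on $k$, and write $\theta=\theta_k$ and $\varepsilon=\varepsilon_k$.

**A criterion for correctness.** Consider a measurement of $F$ or $F'$ over a window $I$, with total width $S\ge B$. Inequality (6) applies with this $S$. For $F$, take the measured block itself as $R$. For $F'$, take the manager's block $R$. Since $\psi_i$ is a difference of two masked selectors,
$$\Big|\sum_{t\in I}\langle\psi_i(\mathcal A_t),y_t-\theta\rangle\Big|\le26S/\Lambda^2\le S/(4d).$$
Suppose some expert $e$ plays the probe on $\mathcal X$ throughout $I$ and satisfies
$$\Delta_I(e)\le X+\Lambda^3S.\tag{15}$$
Then $\kappa_t(\psi_i(\mathcal A_t)/2)\le k_{t,e}$, and (14) gives $r(\Delta_I(e)+2r)\le3S^2/\Lambda^3$. By Lemma 3,
$$\Big|\sum_{t\in I}\langle\psi_i(\mathcal A_t),\hat y_t-y_t\rangle\Big|\le S/(4d).$$
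So (15) implies that the measurement is correct for $\theta$.

**The filter $F$.** Suppose all earlier measurements are correct, and the next is taken over a block $I$ with total width $S$. Let $e$ be the scout with $\varepsilon'=\varepsilon_{k-1}$. It differs from the previous period's anchor only on $\mathcal X$.

Evaluated at $\theta$, its extra loss on $\mathcal X$ is at most $3\Lambda S$, by (7). To pass from $\theta$ to $y_t$, apply (6) once to the probe and twice to each of the anchor's at most $2\Lambda^4$ pieces. This gives
$$\Delta_I(e)\le X+3\Lambda S+13(4\Lambda^4+1)S/\Lambda^2\le X+\Lambda^3S.$$
Hence all measurements of $F$ are correct, and the frozen filter satisfies (7).

**Familiar contexts.** Let $e^\circ$ play $\pi_\theta$ on familiar contexts and the probe of the current $F'$ on novel ones. Let $u^\circ$ be the average of $\chi\pi_\theta$ over $R$. By (7), $u^\circ\in\Omega$.

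Put $\zeta=\chi\cdot(\pi_{F,\phi}-\pi_\theta)$, so that $\bar\zeta_R=u(\phi)-u^\circ$. Then
$$\Delta_I(e_\phi)-\Delta_I(e^\circ)=\sum_{t\in I}\langle\zeta(\mathcal A_t),\theta\rangle+\sum_{t\in I}\langle\zeta(\mathcal A_t),y_t-\theta\rangle.$$
By (7), $0\le\langle\zeta,\theta\rangle\le3\Lambda^4\varepsilon$, so $\langle\zeta,\theta\rangle/(3\Lambda^4\varepsilon)$ belongs to $\mathcal G$. By (4), the first sum is within $3\Lambda^6C$ of $|I|\langle\bar\zeta_R,\theta\rangle$. By (5), the second is within $2\Lambda^2C$ of $\langle\bar\zeta_R,Y_I-|I|\theta\rangle$. Thus (9) holds throughout $J_k$, whatever $F'$ does.

**Novel contexts.** Suppose all versions of $F'$ used up to round $t$ come from correct measurements. There are at most $\Lambda$ versions, and each accumulates total width at most $B+4$. By (7) and (6), every window $I\subset J_k$ that ends by round $t$ satisfies
$$\Delta_I(e^\circ)-\Delta_I(\pi_\theta)\le\Lambda\big(3\Lambda(B+4)+26B/\Lambda^2\big)\le\Lambda^3B.\tag{16}$$
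Apply Lemma 12 to the first tracker up to round $t$, with $D^\circ=D+\Lambda^3B$. It shows that the lead over the anchor is at most $X$ on these windows. The anchor plays the probe of $F'$ on $\mathcal X$, so it satisfies (15), and a measurement taken at the end of round $t$ is correct. By induction on $t$, part 1 and (16) hold throughout $J_k$.

Part 2 holds because the tracker takes fewer than $\Lambda^4$ steps and $F'$ has at most $\Lambda$ versions. For part 3, apply Lemma 12 to the tracker started at the first round of $I$, and use (16). ∎

### D.3 Finishing up

**Proof of Theorem 5.** If $D>0$, split the period that attains $D$ into the maximizing window and the parts before and after it. Apply part 3 of Lemma 13 to those two parts and to the other periods with $k\ge1$. If $D=0$, apply it to every such period. In both cases,
$$\sum_{t\in I_0}\ell_t-\sum_{k=0}^{k^*}\sum_{t\in J_k}\langle\pi_{\theta_k}(\mathcal A_t),y_t\rangle\le2\Lambda+3(k^*+1)\Lambda^7B-D\le\Lambda^8B-D.$$
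By the choice of $B$ and the AM-GM inequality, the right side is at most
$$2\Lambda^{15}C+2\Lambda^{24}r+2\Lambda^{12}\sqrt{rD}-D\le2\Lambda^{15}C+3\Lambda^{24}r.$$

It remains to bound the loss of the comparators. Let $L_k(\pi)=\sum_{t\le N_k}\langle\pi(\mathcal A_t),y_t\rangle$. The coordinates of a selector $\pi$ are in $\mathcal G$, so $L_k(\pi)$ is within $\Lambda C$ of $\sum_{t\le N_k}\langle\pi(\mathcal A_t),\theta_k\rangle$. Hence $L_k(\pi_{\theta_k})\le L_k(\pi_{\theta_{k+1}})+2\Lambda C$. Telescoping gives
$$\sum_{k=0}^{k^*}\sum_{t\in J_k}\langle\pi_{\theta_k}(\mathcal A_t),y_t\rangle\le L_{k^*}(\pi_{\theta_{k^*}})+2k^*\Lambda C\le\sum_{t\in I_0}\min_{a\in\mathcal A_t}\langle a,\bar y_{I_0}\rangle+\Lambda^2C.$$
Replacing $\ell_t$ by $\langle a_t,y_t\rangle$ costs at most $r$. Substituting $r=\Lambda\sqrt H$ and $C=C(I_0)+1$ proves the theorem. ∎

## E Proof of Corollary 6

A union bound gives $\mathbb E\,C([T])=O(C\log(T|\mathcal G|))=O(Cd^2\log T)$. For any fixed policy $\pi$ with coordinates $\pi^{(j)}$,
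$$\sum_t\langle\pi(\mathcal A_t),y_t\rangle\ge\sum_t\min_{a\in\mathcal A_t}\langle a,\bar y_{[T]}\rangle-\sum_{j=1}^d\|\mathrm{Cov}_{[T]}(\pi^{(j)})\|.$$
The last sum has mean at most $2dC$, so Theorem 5 gives the regret bound.

Item 1 is immediate. For the others we use the inequality of Pinelis (1994): a sum of $m$ martingale differences in $\mathbb R^d$, each of norm at most $b$, has norm above $x$ with probability at most $2\exp(-x^2/(2mb^2))$.

*Item 2.* Center $g(\mathcal A_t)$ at its mean under the fixed law, and center $y_t$ at the fixed vector. Call the results $\tilde g_t$ and $\tilde y_t$. Then
$$\mathrm{Cov}_I(g)=\sum_{t\in I}\tilde g_t\tilde y_t-\frac1{|I|}\Big(\sum_{t\in I}\tilde g_t\Big)\Big(\sum_{t\in I}\tilde y_t\Big).$$
The conditional means of the three summands have norm at most $2\kappa\varepsilon$, $2\kappa$ and $\varepsilon$. Let $M_0,M_1,M_2$ be the martingale parts of the three sums. Since $|M_1|=O(|I|)$,
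$$\|\mathrm{Cov}_I(g)\|\le4\kappa\varepsilon|I|+O(\|M_0\|+|M_1|+\|M_2\|).$$
Each martingale part has sub-Gaussian tails at scale $\sqrt{|I|}$.

*Item 3.* The covariance has mean zero, and a transposition changes it by at most $8$. So the Doob martingale that reveals the permutation has bounded increments.

*Item 4.* The covariance is a sum of bounded functions of the chain's states, whose stationary means add up to zero. Its mean therefore has norm $O(t_{\rm mix})$. Revealing the chain $t_{\rm mix}$ steps at a time gives $\lceil T/t_{\rm mix}\rceil$ Doob increments of norm $O(t_{\rm mix})$.

For the last claim, cut the $m$ segments into at most $2m$ windows of length at most $H$. On each of them, the arguments for items 1 and 2 give tails at scale $O(\sqrt H)$. Apply Theorem 5 to each window and sum. ∎

## F Proofs of the Lower Bounds

**Proof of Theorem 7.** We run the threshold construction (Neu and Olkhovskaya, 2020) for $m$ rounds. Draw uniform signs $\xi_1,\dots,\xi_m$. Put $\beta_t=\sum_{j<t}\xi_j2^{-j}$ and $x_t=(\cos\beta_t,\sin\beta_t)$. For $t\le m$, let $\mathcal A_t=\{\pm x_t\}$ and $y_t=\xi_tx_t$. Afterwards let $y_t=0$.

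Then $\|\mathrm{Cov}_I(g)\|\le2\sum_t\|y_t\|=2m$, and the learner's expected loss is zero. For $\theta=(\sin\beta_{m+1},-\cos\beta_{m+1})$, the number $\langle x_t,\theta\rangle=\sin(\beta_{m+1}-\beta_t)$ has sign $\xi_t$. So $\pi_\theta$ has loss $-m$, and some choice of signs gives regret at least $m$. ∎

**Proof of Theorem 8.** As in Kalai et al. (2008), we use the correlation between majority and parity. On $2j+1\le d$ bits, its absolute value is $\binom{2j}j4^{-j}\ge1/(2\sqrt d)$.

Let $T=2m$, take LPN samples $(x_t,z_t)_{t\le m}$, and suppose $|Q|$ is odd. Let $\theta=\pm\mathbb 1_Q/(4\sqrt d)$, with the sign chosen so that $\mathbb E[z\,\mathrm{sign}\langle x,\theta\rangle]\ge1/(4\sqrt d)$. With noiseless feedback, define
$$\mathcal A_t=\mathcal A_{m+t}=\{\pm x_t/\sqrt d\},\qquad y_t=\frac{z_tx_t}{2d^{3/2}},\qquad y_{m+t}=2\theta-y_t.$$
All these vectors lie in $\mathbb B$. Paired rounds have the same context and average loss vector $\theta$, so $\mathrm{Cov}_{[T]}(g)=0$ for every $g$.

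Since $|Q|$ is odd, $|\langle x_t/\sqrt d,2\theta\rangle|\ge1/(2d)=|\langle x_t/\sqrt d,y_t\rangle|$. Hence $\pi_\theta$ is optimal in every round of the second half, and the learner cannot recover any regret there.

In the first half, $\pi_\theta$ has expected loss at most $-m/(8d^{3/2})$. Write the learner's action as $\xi_tx_t/\sqrt d$, with loss $\xi_tz_t/(2d)$. If the claimed regret bound holds and $m$ is a large enough polynomial in $d$, then
$$U=\frac1m\sum_{t\le m}\xi_tz_t\quad\text{satisfies}\quad\mathbb EU\le-\frac1{8\sqrt d}.$$
Since $U\ge-1$ and $|Q|$ is odd with probability $1/2$, the event $U\le-1/(16\sqrt d)$ has probability at least $1/(32\sqrt d)$ on LPN samples. On uniform labels, Azuma's inequality bounds its probability by $\exp(-m/(512d))$. The first half can be simulated without knowing $Q$. This is a polynomial-time distinguisher, contradicting LPN. ∎
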